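# What Does It Cost to Find the Evidence for a Model Comparison?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the candidate pool of a ranking benchmark is only partly known, choosing a model requires buying membership records. One record can settle the choice in hindsight although every policy needs linearly many. We show that a single correction accounts for this gap: charge each nonmember in a certificate its record cost, and each member its record cost divided by its prior probability. Let $H_\epsilon$ be the expected price of the cheapest certificate of regret $\epsilon$. Every policy certifying that regret pays at least $H_\epsilon/5$. Conversely, for $M$ models and mean top-$K$ gains in $[0,1]$, some policy certifies regret $\epsilon+\gamma$ at expected cost $O(M/\gamma)H_\epsilon$. This factor is independent of the catalog size, cutoffs, number of evaluation queries, model orders, count constraints and rarity of membership. It is optimal up to a squared logarithm. For one evaluation query, we also give a polynomial-time policy whose factor depends only on $M$, $\gamma$ and the number of counts. Policies confined to the optimistic top-$K$ frontier can lose a linear factor. The prior affects cost only: each returned choice is valid in every compatible state.

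## 1 Introduction

A short proof that a model is best is useful only if an evaluator can find it. Anonymous (2027) studies top-$K$ comparisons in which predictions and gains are fixed, but candidate membership must be recovered from records. That work supplies stopping certificates and a query policy without a guarantee relative to optimal cost. It also constructs a comparison on $n$ candidates where one record always suffices in hindsight, while online search needs $n/4$ in the worst case. Certificate size therefore does not measure the evidence an evaluator must buy.

We ask: *is there an offline quantity that does, and can an efficient policy attain it?* There are three obstacles. Top-$K$ values are not additive in the records, because one member displaces another. Members can be arbitrarily rare. Exact counts let a record at the bottom of an order constrain selections at the top.

We make three contributions. First, we characterize optimal expected acquisition cost by hindsight certificates with suitably priced members, and show that the factor lost is nearly the best possible. Second, we prove a scouting theorem on which the characterization rests. It finds members so effectively that no inexpensive set of undiscovered members can substantially change the selections. Third, we combine scouting with counterexample-guided queries to obtain a polynomial-time approximation to the optimal adaptive policy for unrestricted model orders.

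## 2 The Acquisition Problem

We use the evaluator of Anonymous (2027). There are a catalog $\Omega$ of $n$ candidates, $M\ge2$ models and a finite set $\mathcal U$ of evaluation queries. Query $u$ has an eligible set $E_u$, a cutoff $K_u\ge1$, gains $g_{ui}$ and a weight $w_u>0$, with $\sum_u w_u=1$. Each model has a fixed total order on each $E_u$. A *state* $z\subseteq\Omega$ is the set of members. Model $a$ selects the first $K_u$ elements of $z\cap E_u$, denoted $S_{ua}(z)$, and has value

$$Q_a(z)=\sum_u w_u\sum_{i\in S_{ua}(z)}g_{ui}.$$

**States and costs.** Initial evidence fixes the status of some candidates. Each remaining candidate is of one of two kinds.

- It belongs to one of $G$ disjoint *count groups*. Group $\Gamma$ has $n_\Gamma$ initially unknown candidates, exactly $c_\Gamma$ of which are members, where $0<c_\Gamma<n_\Gamma$. Its member set is uniformly distributed. Put $p_i=c_\Gamma/n_\Gamma$ for $i\in\Gamma$.
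- It is *free*, and is a member with probability $p_i\in(0,1)$.

Groups and free candidates are mutually independent. Reading record $i$ reveals whether $i\in z$ and costs $\kappa_i>0$. Costs have a common value $\kappa_\Gamma$ within each group. We assume that every possible state has at least $K_u$ eligible members for each $u$. With unit costs and no free candidates, this is the uniform distribution on an automatically admissible count family of Anonymous (2027). For any function $f$ on candidates, write $f(A)=\sum_{i\in A}f(i)$.

**Certified choice.** A pair $(P,N)$ of disjoint sets of initially unknown candidates asserts that $P\subseteq z$ and $N\cap z=\varnothing$. It *certifies $a$ at tolerance $\epsilon$* if some possible state satisfies it and every such state satisfies $\max_bQ_b-Q_a\le\epsilon$. A policy reads records adaptively, possibly at random, until its answers certify a model. Let $\mathrm{OPT}_\epsilon$ be the least expected cost of a policy at tolerance $\epsilon$.

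## 3 Why Members Must Be Priced

Put $\pi_i=\kappa_i/p_i$. The *price* of $(P,N)$ is $\pi(P)+\kappa(N)$. Define

$$h_\epsilon(z)=\min\{\pi(P)+\kappa(N):(P,N)\text{ is true in }z\text{ and certifies some model at }\epsilon\},$$

and let $H_\epsilon=\mathbb E\,h_\epsilon(z)$. The minimization sees the whole state and involves no search.

For a slack $\gamma\ge0$, let $\sigma_u=\max_{i\in E_u}g_{ui}-\min_{i\in E_u}g_{ui}$ and

$$W=\sum_u w_uK_u\sigma_u,\qquad \Lambda=\max\Big\{1,\ \min\Big(\frac W\gamma,\ 2\sum_uK_u\Big)\Big\},\tag{1}$$

with $W/0=\infty$. Precision and mean gain in $[0,1]$ have $W\le1$. So do their mixtures, which include discounted gain with nonincreasing discounts summing to one. Recall has $W\le\max_uK_u$.

**Theorem 1 (Priced certificates characterize acquisition cost).** *There is an absolute constant $C$ such that, for every instance and all $\epsilon,\gamma\ge0$,*

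$$\tfrac15H_{\epsilon+\gamma}\ \le\ \mathrm{OPT}_{\epsilon+\gamma}\ \le\ C\,M\Lambda\,H_\epsilon.\tag{2}$$

For $W\le1$ and $0<\gamma\le1$, the factor is $O(M/\gamma)$. With no slack, it is $O(M\sum_uK_u)$. The lower bound holds because finding a member costs about $\pi_i$ in expectation, whatever the policy (Appendix A). Sections 4 and 5 prove the upper bound.

**The one-versus-linear example.** The family of Anonymous (2027) has $K=1$, exactly two members and $n/2$ swapped pairs. A model loses by one precisely when both members lie in one of the $n/4$ pairs favoring its rival. Let $\epsilon<1$. A positive record has price $n/2$. A certificate without positive records must exclude one candidate from each unfavorable pair, and every state permits this for some model. Hence $h_\epsilon(z)=n/4$ at every state, which is exactly the worst-case online depth found in that work.

**Proposition 2 (The factor is nearly optimal).** *For all $M\ge3$ and $L\ge1$ with $ML$ sufficiently large, there is an instance with unit costs, all $p_i=1/2$, $W=1$ and $\gamma=1/(4L)$ such that, for some $\epsilon$,*

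$$\frac{\mathrm{OPT}_{\epsilon+\gamma}}{H_\epsilon}=\Omega\!\left(\frac{M/\gamma}{\log^2(M/\gamma)}\right).$$

Price and size agree within a factor of two in these instances, so the loss is not caused by our choice of prices. Since $\mathrm{OPT}_\epsilon\ge\mathrm{OPT}_{\epsilon+\gamma}$, they also show that a factor depending only on $M$ is impossible without slack. Appendix E gives the construction.

## 4 Scouting Against Every Inexpensive Certificate

**Exposure.** Call a query–model pair $v=(u,a)$ a *list*. For $X\subseteq\Omega$, let $F_v(X)$ contain the candidates of $E_u$ preceded in that list by fewer than $K_u$ elements of $X$. This is a prefix of the list, and it shrinks as $X$ grows. For a state $y$, it ends at the last selected candidate.

Give list $(u,a)$ weight $\omega_v=w_u\sigma_u/\gamma$ if the first term attains the inner minimum in Eq. (1). Otherwise give every list weight $2$. The *exposure* of candidate $i$ is

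$$\nu_X(i)=\sum_v\omega_v\mathbf 1\{i\in F_v(X)\}.$$

Let $\nu^{ab}_X$ be the same sum restricted to the lists of models $a$ and $b$. Every state $y$ satisfies

$$\nu^{ab}_y(y)\le2\Lambda.\tag{3}$$

A *counterexample to $a$* is a pair $(b,y)$ such that $y$ is a possible state agreeing with the answers so far and $Q_b(y)-Q_a(y)>\epsilon+\gamma$.

**Lemma 3 (Counterexamples are far from certificates).** *If $(b,y)$ is a counterexample to $a$ and a possible state $y'$ satisfies $Q_b(y')-Q_a(y')\le\epsilon$, then $\nu^{ab}_y(y\triangle y')>1$.*

A policy cannot expect to find the particular members used by a hindsight certificate. It can, however, find other members that make their exposure small.

**Requests.** Our policies read records through *requests*, which are sets of unread candidates. After each request, they read the rest of any group whose requested answers have total price at least $\kappa_\Gamma n_\Gamma/2$. Appendix A shows that this *closing rule* multiplies expected cost by at most seven. It also ensures that, before each request, every unread candidate has conditional membership probability

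$$q_i\in[p_i/2,\,2p_i].\tag{4}$$

From now on we count requested costs only.

**Theorem 4 (Scouting).** *From any history and for any $B>0$, a policy of conditional expected cost $O(M\Lambda B)$ reaches a set $X$ of known members such that*

$$\nu_X(i)\le\frac{\pi_i}{20B}\qquad\text{for every unread }i.\tag{5}$$

*Inequality (5) holds with probability one, and the policy runs in expected polynomial time.*

Every state $y$ compatible with later evidence contains $X$, so Eq. (5) also bounds $\nu_y^{ab}(i)$. Thus any set of unread candidates with $\pi$-total at most $B$ has exposure at most $1/20$ in every remaining state.

To prove the theorem, we treat each unread candidate as a player that pays for its record and is rewarded for being selected. The total reward is bounded, so no-regret play gives an inexpensive random request that no omitted candidate gains much by joining. We make that request, retire the lists whose prefixes became short enough, and repeat on the others. This adapts the iterated rounding of stable lotteries by Jiang et al. (2020). Appendix B gives the full proof.

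## 5 From Hypothetical Certificates to Actual Ones

A *plan* for $a$ is a pair $(P,N)$ of sets of unread candidates that, together with the answers so far, would certify $a$ at $\epsilon$. A plan need not be true.

After scouting with budget $B$, run the following loop for $a$. While $a$ has a counterexample and a plan of price at most $B$, choose such a plan and request $P\cup N$. As soon as the sets $P$ used in this loop have included at least $c_\Gamma/2$ candidates of a group $\Gamma$ in total, also request the rest of $\Gamma$.

**Proposition 5 (Few plans can fail).** *Given the history at its start, the loop makes at most $8\Lambda$ iterations in expectation and has expected cost at most $24\Lambda B$.*

If a counterexample survives a plan, Lemma 3 says that editing it to satisfy the plan takes more than one unit of exposure. Scouting makes insertions cheap, so most of this unit comes from removing members of the counterexample. By Eq. (3), those members have little exposure in total. Appendix C carries out this argument while preserving every count.

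**Proof of the upper bound in Theorem 1.** Run phases with budgets $B=B_0,2B_0,4B_0,\ldots$, where $B_0=\min_i\kappa_i$. Each phase scouts and then runs the loop for every model. Stop as soon as some model has no counterexample. Given its starting history, a phase has expected cost $O(M\Lambda B)$.

Suppose $B\ge h_\epsilon(z)$. At every moment, the unread part of a cheapest certificate for $z$ is a plan of price at most $B$ for the model it certifies. That model's loop can end only by certification at $\epsilon+\gamma$.

If the empty pair certifies a model at $\epsilon$, the policy pays nothing. Otherwise $h_\epsilon(z)\ge B_0$, so every phase that starts has $B<2h_\epsilon(z)$. These budgets sum to at most $4h_\epsilon(z)$. Whether a phase starts is determined by its preceding history, so the expected total cost is $O(M\Lambda)H_\epsilon$. ∎

Without counts, the same reasoning also gives a statement that uses no prior.

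**Proposition 6 (Worst-case search is linear in verification).** *Suppose $G=0$ and every state has a true $\epsilon$-certificate with $\kappa(P\cup N)\le B$. Then a deterministic policy certifies at $\epsilon+\gamma$ with cost at most $M\lceil2\Lambda\rceil B$ in every state.*

## 6 Counterexample-Guided Record Acquisition

Section 5 does not say how to find plans efficiently. The next policy needs only counterexamples. Running time counts arithmetic operations and random draws.

**Theorem 7 (Efficient near-optimal acquisition).** *For every fixed number of evaluation queries, an expected polynomial-time policy certifies a model at $\epsilon+\gamma$ with expected cost*

$$O\big((M+G)\Lambda+M^2GD\big)\,H_\epsilon\ \le\ O\big((M+G)\Lambda+M^2GD\big)\,\mathrm{OPT}_\epsilon,\tag{6}$$

*where $D=1$ for one query and $D=(1+\lceil\log_2n\rceil)^{4|\mathcal U|}$ otherwise. When $G=0$, the running time is polynomial for any number of queries, given a routine that returns a counterexample or reports that none exists.*

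The mean-percentile stock evaluator of Anonymous (2027) has one query, $G\le2$ and $W\le1$. In this setting the factor is $O(M/\gamma+M^2)$, or $O(MK+M^2)$ with no slack. It holds for arbitrary orders and every catalog size.

**The policy.** Double $B$ as before, stopping as soon as a model is certified. In each phase, scout and then request every group with $\kappa_\Gamma n_\Gamma\le8\Lambda B$. For each model $a$, run the following process for $28B$ units of simulated time.

1. Hold a counterexample $(b,y)$ to $a$, and recompute it after each action. With one query, choose $y$ to maximize the sum of the two prefix lengths $|F_{(u,a)}(y)|+|F_{(u,b)}(y)|$ among the counterexamples for that $b$.
2. Request each unread $i\in y$ at Poisson rate $\nu_y^{ab}(i)/\kappa_i$.
3. *Probe* each sparse group, meaning one with $c_\Gamma/n_\Gamma<1/4$, at rate $M/\kappa_\Gamma$.

With one query, append the ineligible candidates to both orders. The *tail* consists of the candidates outside both prefixes. A probe of $\Gamma$ reads its unread tail candidates one at a time, from the back of $a$'s order, until a nonmember appears or none remains. It then does the same in $b$'s order. Appendix D gives the probe and its rate for several queries, and proves the theorem.

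**Two limits.** Reading beyond the optimistic frontier, the first $K_u$ candidates not yet ruled out in each order, is necessary. Any policy confined to that frontier, including Contrast (Anonymous, 2027), can pay $\Omega(n)$ when $\mathrm{OPT}_0=1$. Some computational restriction is also necessary. With unrestricted queries and one count, achieving any finite approximation factor is NP-hard, even with constant slack. Appendix E proves both statements.

## 7 Related Work

Anonymous (2027) introduces the evaluation problem and the separation that motivates our prices. Recent studies compare acquisition with hindsight certificates for scores additive in the labels (Kuboyama, 2026; Bui & Mai, 2026) and for candidates with disjoint information (Sui & Tang, 2026). They exhibit gaps between the two costs. Here a record acts nonadditively on all models, and counts couple the records.

Expected certificate cost is a standard benchmark in stochastic function evaluation (Kaplan et al., 2005). Allen et al. (2013) show that average decision-tree depth can be exponentially larger, even for uniform inputs, so Theorem 1 depends on the ranking structure. Their factor $4/\rho^k$ for monotone $k$-DNF depends on the smallest outcome probability $\rho$. Megow & Schlöter (2023) select a minimum-sum set among $m$ sets within $O(\tau^{-1}\log^2m)$ of hindsight, and show that dependence on the balance parameter $\tau$ is necessary. Our factors have no such parameter. Penalizing hindsight is the principle of information relaxation (Brown et al., 2010), and charging inspection costs to favorable outcomes appears in Kleinberg et al. (2016). What is new is that this simple penalty is nearly attainable for every top-$K$ comparison.

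Several proof ideas come from elsewhere. Scouting builds on stable lotteries (Cheng et al., 2019), their iterated rounding (Jiang et al., 2020) and online gradient ascent (Zinkevich, 2003). In our setting, a chosen candidate may turn out not to be a member. Lemma 3 is a configuration-function inequality in the style of Talagrand (1995). Reading one hypothetical certificate after another is the classical proof that decision-tree depth is at most quadratic in certificate complexity (see Buhrman & de Wolf, 2002). Step 2 of the efficient policy combines the current-solution strategy of regret elicitation (Boutilier et al., 2006) with the inverse-cost sampling of Pitt (1985).

## 8 Discussion and Conclusion

The expected evidence needed for a top-$K$ model choice is determined, up to slack and a nearly optimal factor, by the cheapest hindsight certificate once its members are charged for their rarity. For a fixed number of queries, a polynomial-time policy approximates this cost.

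The results are theoretical. The constants are large, and we do not claim savings at the scale of existing experiments. Apart from Proposition 6, the cost bounds are averages under the prior of Section 2. Worst-case cost under exact counts, and nonuniform priors within a count group, remain open.

## References

Sarah R. Allen, Lisa Hellerstein, Devorah Kletenik, and Tonguç Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673, 2013.

Anonymous. How much evidence is needed to trust model comparisons? Under review at ICLR, 2027.

Craig Boutilier, Relu Patrascu, Pascal Poupart, and Dale Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence*, 170, 2006.

David B. Brown, James E. Smith, and Peng Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

Harry Buhrman and Ronald de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

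The Viet Bui and Tien Mai. Who should verify? Reviewer selection with partial information and outcome audits. arXiv:2611.26770, 2026.

Yu Cheng, Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Approximately stable committee selection. In *STOC*, 2020.

Haim Kaplan, Eyal Kushilevitz, and Yishay Mansour. Learning with attribute costs. In *STOC*, 2005.

Robert Kleinberg, Bo Waggoner, and E. Glen Weyl. Descending price optimally coordinates search. In *EC*, 2016.

Tetsuji Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.

Nicole Megow and Jens Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2023.

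Leonard Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

Yuhe Sui and Yingzhi Tang. Certify the decision, not every score: Exact top-k selection from few evaluations. arXiv:2610.14996, 2026.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Prices and Conditional Probabilities

After any history, groups and unread free candidates remain independent. The undiscovered members of a group form a uniform subset of its unread candidates.

### A.1 The lower bound in Theorem 1

Fix a policy at any tolerance. Its final answers $(P,N)$ form a true certificate, and $\kappa(N)$ is at most its cost. It suffices to bound $\mathbb E\,\pi(P)$ by four times the expected cost.

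Reading a free candidate adds $p_i\pi_i=\kappa_i$ to $\pi(P)$ in conditional expectation. Each of the first $\lceil n_\Gamma/2\rceil$ reads in $\Gamma$ finds a member with probability at most $2c_\Gamma/n_\Gamma$, so it adds at most $2\kappa_\Gamma$ in conditional expectation. All later reads in $\Gamma$ together add at most $\kappa_\Gamma n_\Gamma$. If there are any, this is at most twice the cost spent in $\Gamma$. Summing proves the claim. ∎

### A.2 The closing rule

In a group that has not been closed, the answers $(P,N)$ satisfy

$$|N\cap\Gamma|+|P\cap\Gamma|\,n_\Gamma/c_\Gamma<n_\Gamma/2.$$

Hence more than $n_\Gamma/2$ candidates are unread and more than $c_\Gamma/2$ members are undiscovered. This gives Eq. (4).

A requested answer therefore has conditional expected price at most $q_i\pi_i+\kappa_i\le3\kappa_i$. Closing $\Gamma$ costs at most $\kappa_\Gamma n_\Gamma$, which is at most twice the price of its requested answers. The expected cost of all closings is thus at most six times the expected requested cost. ∎

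## B Scouting Proofs

### B.1 Proof of Lemma 3

Fix a list $v=(u,a)$ and put $F=F_v(y)$, so that $S_v(y)=y\cap F$. Let $d=|(y\triangle y')\cap F|$. If $|y'\cap F|\le K_u$, all of $y'\cap F$ is selected in $y'$, and it includes at least $K_u-d$ elements of $y\cap F$. Otherwise $S_v(y')\subseteq F$, and at most $d$ of its elements lie outside $y$. In both cases the selections differ by at most $d$ exchanges. Their gain sums differ by at most $d\sigma_u$.

Apply this to the lists of both models. Under the first choice of weights, $Q_b-Q_a$ changes by at most $\gamma\,\nu_y^{ab}(y\triangle y')$. It changes by more than $\gamma$, which proves the claim. Under the second choice, some selection changes, so some $d\ge1$ and the exposure is at least two. ∎

### B.2 An inexpensive random request

Fix a history with known member set $X$, a nonempty set $V$ of lists of positive weight, and $\theta>0$. Let $m=\sum_{v\in V}\omega_vK_v$, where $K_v$ is the cutoff of list $v$. Let $\nu^V$ denote exposure restricted to $V$.

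Let $I'$ contain the unread candidates with $\theta\kappa_i<m$. For $x\in[0,1]^{I'}$, draw $A\subseteq I'$ by including each $i$ independently with probability $x_i$. Put $X'=X\cup(A\cap z)$. For every unread $i$, define

$$\varphi_i(x)=\mathbb E\,\nu^V_{X'}(i)\in[0,m],$$

where $z$ has its current conditional law. We claim that

$$\sum_{i\in I'}x_ip_i\varphi_i(x)\le2m.\tag{7}$$

Each prefix $F_v(X')$ contains at most $K_v$ elements of $X'$. Hence $\nu^V_{X'}(A\cap z)\le m$, and

$$\sum_{i\in I'}x_iq_i\,\mathbb E\big[\nu^V_{X'}(i)\mid i\in A\cap z\big]\le m.$$

The value $\nu^V_{X'}(i)$ is a nonincreasing function of $X'\setminus\{i\}$. Conditioning on $i\in A$ does not affect that set. Conditioning on $i\in z$ can only make it stochastically smaller. Indeed, if $i$'s group has $c'$ undiscovered members, its other unread candidates contain a uniform $(c'-1)$-set under the conditioning, and a mixture of uniform $(c'-1)$-sets and $c'$-sets without it. For free $i$, the conditioning has no effect. The conditional expectation is therefore at least $\varphi_i(x)$, and Eq. (4) gives Eq. (7).

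Start at $x^1=0$. With $\eta=1/(mn)$, for $t=1,\ldots,n^2$ set

$$d_i^t=p_i\varphi_i(x^t)-\theta\kappa_i,\qquad x_i^{t+1}=\min\{1,\max\{0,x_i^t+\eta d_i^t\}\}.$$

Here $|d_i^t|\le m$. For $s\in\{0,1\}$,

$$(x_i^{t+1}-s)^2\le(x_i^t-s)^2-2\eta d_i^t(s-x_i^t)+\eta^2m^2.$$

Telescoping gives $\sum_td_i^t(s-x_i^t)\le mn$. Writing bars for averages over $t$, we obtain $\overline{x_id_i}\ge(\bar d_i)_+-m/n$.

Now draw $t$ uniformly and draw $A$ from $x^t$. Summing the last inequality over $i$ and using Eq. (7) yields

$$\theta\,\mathbb E\,\kappa(A)+\sum_{i\in I'}(\bar d_i)_+\le3m.$$

Let $J=\{i\in I':\bar d_i>\theta\kappa_i\}$. Then

$$\mathbb E\,\kappa(A\cup J)\le\frac{3m}{\theta},\qquad \mathbb E\,\nu^V_{X'}(i)\le2\theta\pi_i\quad\text{for all unread }i\notin J.\tag{8}$$

For $i\in I'$, the second inequality restates $\bar d_i\le\theta\kappa_i$. For $i\notin I'$, it follows from $m\le\theta\kappa_i\le\theta\pi_i$.

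### B.3 Iteration and proof of Theorem 4

For the random set $X'$ just constructed, let

$$F_v^*=\{i:\Pr[i\in F_v(X')]\ge1/8\}.$$

This is a prefix of list $v$. Request $A\cup J$, and *retire* each $v\in V$ for which $F_v(X')\subseteq F_v^*$. A list stays active only if $F_v(X')$ contains the first candidate outside $F_v^*$. This has probability less than $1/8$.

Prefixes shrink as members are found. By Eq. (8), the lists retired in this round contribute at most

$$\sum_{v\in V}\omega_v\mathbf 1\{i\in F_v^*\}\le8\,\mathbb E\,\nu_{X'}^V(i)\le16\theta\pi_i$$

to the exposure of any candidate $i$ that remains unread, now and at all later times.

Start with all lists of positive weight. In round $k=0,1,\ldots$, use the active lists and $\theta_k=2^{-k}/(640B)$. All lists retire with probability one, after $O(\log(2M|\mathcal U|))$ rounds in expectation. The final exposure of an unread candidate is at most $\sum_k16\theta_k\pi_i=\pi_i/(20B)$. The value of $m$ in round $k$ has expectation at most $8^{-k}M\Lambda$, so the expected cost is at most

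$$\sum_{k\ge0}3\cdot8^{-k}M\Lambda/\theta_k=2560\,M\Lambda B.$$

The procedure needs only the probabilities $\Pr[i\in F_v(X')]$ for each $x^t$. The number of predecessors of $i$ in $X'$ is a constant plus independent contributions. A free candidate contributes a Bernoulli variable. A group contributes a hypergeometric variable whose number of draws is a sum of independent Bernoulli variables. Convolution computes these laws in polynomial time. ∎

## C Plan Proofs

### C.1 Proof of Proposition 5

Let $\tau$ be the number of iterations. A plan used while a counterexample exists is nonempty, so $\tau\le n$. Let $(P_r,N_r)$ be the plan in iteration $r$, and put $T_r=N_r\cap z$.

Suppose $\tau\ge1$, and take a counterexample $(b,y)$ at the start of iteration $\tau$. Write $\nu=\nu_y^{ab}$. For $r<\tau$, the sets $T_r=N_r\cap y$ are disjoint subsets of $y$. Thus $\sum_{r<\tau}\nu(T_r)\le2\Lambda$.

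**Editing the counterexample.** Fix $r<\tau$. We change $y$ only on candidates that were unread at the start of iteration $r$. Remove $T_r$ and insert $Y=P_r\setminus y$. Then restore the count of each affected group $\Gamma$ as follows. Let $n'$ and $c'$ be its numbers of unread candidates and undiscovered members at that time. We have $c'>c_\Gamma/2$. Because the plan is consistent with some state,

$$|P_r\cap\Gamma|\le c'\le n'-|N_r\cap\Gamma|.$$

Put $t=|T_r\cap\Gamma|$ and $e=|Y\cap\Gamma|$.

- If $t>e$, insert $t-e$ unread candidates of $\Gamma$ outside $y\cup P_r\cup N_r$. There are $n'-|N_r\cap\Gamma|-(c'-t)-e\ge t-e$ of them.
- If $e>t$, remove the $e-t$ unread elements of $(y\cap\Gamma)\setminus(P_r\cup N_r)$ with least exposure. With $s=t+|P_r\cap y\cap\Gamma|$, we remove $|P_r\cap\Gamma|-s$ out of $c'-s$ elements. This fraction is at most $|P_r\cap\Gamma|/c'$. The removed exposure is therefore at most $f_{r\Gamma}\,\nu(y\cap\Gamma)$, where $f_{r\Gamma}=\min\{1,2|P_r\cap\Gamma|/c_\Gamma\}$.

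The resulting state satisfies the plan and all earlier answers, so $a$ has regret at most $\epsilon$ there. Each group receives $\max(t,e)$ insertions, and $\pi$ is constant within it. All inserted candidates therefore have total $\pi$-value at most $\pi(P_r)+\pi(T_r)$. They were unread after scouting, so Lemma 3 and Eq. (5) give

$$1<\nu(T_r)+\sum_\Gamma f_{r\Gamma}\,\nu(y\cap\Gamma)+\frac{\pi(P_r)+\pi(T_r)}{20B}.\tag{9}$$

**Summing over plans.** Fix $\Gamma$ and consider the last $r<\tau$ with $P_r\cap\Gamma\ne\varnothing$, if there is one. The earlier sets $P_{r'}$ contain fewer than $c_\Gamma/2$ candidates of $\Gamma$ in total, since otherwise the whole group would have been read. Hence $\sum_{r<\tau}f_{r\Gamma}\le2$. Summing Eq. (9) and using Eq. (3) gives

$$\tau\le1+6\Lambda+\sum_{r\le\tau}\frac{\pi(P_r)+\pi(T_r)}{20B}.$$

This also holds when $\tau=0$, and it no longer mentions $y$.

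Given the history at the start of iteration $r$, Eq. (4) bounds the expected numerator by $\pi(P_r)+2\kappa(N_r)\le2B$. Therefore $\mathbb E\tau\le1+6\Lambda+\mathbb E\tau/10$, which gives $\mathbb E\tau\le8\Lambda$.

Each plan costs at most $B$ to read. Requesting the rest of $\Gamma$ costs at most $\kappa_\Gamma n_\Gamma\le2\sum_r\pi(P_r\cap\Gamma)$. The total cost is at most $3B\tau$. ∎

### C.2 Proof of Proposition 6

In each iteration, consider the state in which every unread candidate is absent. Take a certificate $(P,N)$ of cost at most $B$ for that state, record the model it certifies, and read the unread part of $N$. The set $P$ consists of known members, and $T=N\cap z$ consists of newly found members.

Suppose $a$ has been recorded $r$ times and still has a counterexample $(b,y)$. For each of those iterations, $y\setminus T$ satisfies the certificate, so $\nu_y^{ab}(T)>1$. The sets $T$ are disjoint subsets of $y$. Equation (3) gives $r<2\Lambda$. Some model is therefore certified within $M\lceil2\Lambda\rceil$ iterations. ∎

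## D Proof of Theorem 7

Sections D.1–D.3 treat one query. They also cover any number of queries when $G=0$, since then there are no probes or count repairs. Section D.4 treats the remaining case.

Fix $z$ and a phase with $B\ge h_\epsilon(z)$. Let $(P^*,N^*)$ be a true certificate of price at most $B$, for a model $a$. We show that, given $z$ and the preceding history, the process for $a$ achieves certification with probability at least $3/4$.

For the current counterexample $(b,y)$, write $\nu=\nu_y^{ab}$, $T=N^*\cap y$ and $Y=P^*\setminus y$. The states $y$ and $z$ agree on all answers, so $y\triangle z$ is unread. In particular, $T$ and $Y$ are unread.

### D.1 Probes supply substitutes

For the analysis, we mark some pairs $(i,b)$ with $i\in N^*$ as *served*. A moment is *$\Gamma$-deficient* if $\Gamma$ is sparse and some $i\in T\cap\Gamma$ lies in the tail with $(i,b)$ unserved.

Consider a probe of $\Gamma$ at such a moment, and fix one such $i$. Either the probe reads an element of $N^*\cap\Gamma$, possibly through the closing rule, or it does not. In the second case $i$ stays unread. The two scans must then stop at nonmembers $j_a,j_b\notin N^*$, where $j_a$ follows $i$ in $a$'s order and $j_b$ follows $i$ in $b$'s order. Mark $(i,b)$ as served, with *substitutes* $j_a,j_b$. Substitutes are newly read, so different pairs have different substitutes. It follows that

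$$\text{at most }M|N^*\cap\Gamma|\text{ probes of }\Gamma\text{ occur at }\Gamma\text{-deficient moments.}\tag{10}$$

Suppose $i$ lies in the tail of a later counterexample with the same $b$. We claim that one of its substitutes does too. The set of counterexamples only shrinks, and we maximize the sum of the prefix lengths. Hence at least one prefix is no longer than it was at the probe. If this is $b$'s prefix, then $j_a$ is still outside it. Also, $j_a$ is outside $a$'s prefix because it follows $i$. The other case is symmetric.

### D.2 Other moments expose the hidden certificate

We claim that $\nu(T)>1/6$ at every moment that is deficient for no group. Edit $y$ by removing $T$ and inserting $Y$. Equation (5) gives $\nu(Y)\le1/20$. Restore the count in each group as follows, with $t=|T\cap\Gamma|$ and $e=|Y\cap\Gamma|$.

If $e>t$, remove the $e-t$ elements of $(y\cap\Gamma)\setminus(P^*\cup N^*)$ with least exposure. As in Appendix C.1, they have exposure at most $(|P^*\cap\Gamma|/c_\Gamma)\,\nu(y\cap\Gamma)$. This group has unread candidates, so $\kappa_\Gamma n_\Gamma>8\Lambda B$ and

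$$\frac{|P^*\cap\Gamma|}{c_\Gamma}=\frac{\pi(P^*\cap\Gamma)}{\kappa_\Gamma n_\Gamma}\le\frac1{8\Lambda}.$$

By Eq. (3), all such removals have total exposure at most $1/4$.

If $t>e$, we need $t-e$ insertions. The *reserve* $(z\cap\Gamma)\setminus(y\cup P^*)$ is unread and avoids $N^*$. It has at least $t-e$ elements, because $|(z\setminus y)\cap\Gamma|=|(y\setminus z)\cap\Gamma|\ge t$.

- If $\Gamma$ is not sparse, use the reserve. Each inserted candidate has $\pi_i\le4\kappa_\Gamma$. Over all such groups, the inserted exposure is at most $4\kappa(T)/(20B)\le1/5$.
- If $\Gamma$ is sparse, first use substitutes. Each tail element of $T\cap\Gamma$ supplies its own substitute in the tail, which has zero exposure and lies outside $y\cup P^*\cup N^*$. Take any further insertions from the reserve. Their number is at most the number of elements of $T\cap\Gamma$ outside the tail. With one query, all exposures lie in $\{0,\omega,2\omega\}$ for a common $\omega$, and those elements have exposure at least $\omega$. The inserted exposure is therefore at most $2\nu(T\cap\Gamma)$.

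The edited state is possible and satisfies $(P^*,N^*)$. It need not agree with the policy's answers, and Lemma 3 does not require this. That lemma gives

$$1<3\nu(T)+\tfrac1{20}+\tfrac14+\tfrac15=3\nu(T)+\tfrac12,$$

which proves the claim.

### D.3 Success probability and cost

The Poisson clocks are independent of $z$. By Eq. (10), the expected time spent at $\Gamma$-deficient moments is at most $M|N^*\cap\Gamma|\cdot\kappa_\Gamma/M=\kappa(N^*\cap\Gamma)$. These times sum to at most $B$.

At all other moments, the total cost of the read part of $N^*$ grows at expected rate at least

$$\sum_{i\in T}\frac{\nu(i)}{\kappa_i}\,\kappa_i>\frac16.$$

That cost never exceeds $B$, so these moments occupy expected time at most $6B$. The process thus holds a counterexample for expected time at most $7B$. By Markov's inequality, it reaches time $28B$ without certification with probability at most $1/4$.

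For cost, condition only on the history. In a sparse group, Eq. (4) shows that each read finds a nonmember with probability at least $1/2$. A probe therefore has expected cost at most $4\kappa_\Gamma$. By Eq. (3), each model's process spends at expected rate at most $2\Lambda+4MG$. Adding scouting and the initial group requests, a phase has expected cost $O((M+G)\Lambda+M^2G)B$.

As before, assume $h_\epsilon(z)\ge B_0$. Let $B^*<2h_\epsilon(z)$ be the first budget that is at least $h_\epsilon(z)$. Given $z$, the budgets of the phases that start have expected sum at most

$$2B^*+\sum_{j\ge1}2^j4^{-j}B^*\le6h_\epsilon(z).$$

This proves Eq. (6) in these cases.

### D.4 Several queries with counts

Any counterexample may now be used. Extend each order to $\Omega$, and regard ranks as lying in $\{1,\ldots,2^\ell\}$, where $\ell=\lceil\log_2n\rceil$. For each of the $2|\mathcal U|$ lists of $a$ and $b$, partition the ranks into $\ell+1$ dyadic intervals: the singleton at the end of the current prefix, and the siblings along its path to the root of the dyadic tree. Each interval lies entirely inside or entirely outside the prefix.

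Products of these intervals partition $\Omega$ into at most $D_0=(\ell+1)^{2|\mathcal U|}$ *boxes*, and exposure is constant on each. For fixed $b$, a candidate belongs to only $D_0$ products of dyadic intervals altogether.

A probe of a sparse group now reads its candidates in each current box until a nonmember appears or the box is exhausted. The expected cost is at most $2D_0\kappa_\Gamma$. Run probes at rate $MD_0/\kappa_\Gamma$.

Serve triples consisting of $i\in N^*$, a challenger $b$ and a box containing $i$. A moment is $\Gamma$-deficient if $\Gamma$ is sparse and some $i\in T\cap\Gamma$ has its current triple unserved. A probe at such a moment either reads an element of $N^*\cap\Gamma$, or finds a new nonmember outside $N^*$ in that box, which becomes the triple's substitute. There are at most $MD_0|N^*\cap\Gamma|$ such probes, so deficient moments again occupy expected time at most $B$.

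At other moments, every element of $T$ in a sparse group has its own substitute of equal exposure. The inserted exposure in that group is at most $\nu(T\cap\Gamma)$, so the bound of Section D.2 holds. Section D.3 then applies with probes spending at rate at most $2MGD_0^2=2MGD$.

### D.5 Running time

To find counterexamples, enumerate $b$ and the $2|\mathcal U|$ prefix lengths. A state has these prefixes exactly when it contains the last candidate of each and has exactly $K_u$ members in each. On such states, $Q_b-Q_a$ is linear in the membership bits. A routine dynamic program maximizes it by scanning candidates group by group, storing the prefix counts and the current group's count. This takes $Mn^{O(|\mathcal U|)}$ operations, and the enumeration also finds the maximizing counterexample of Step 1.

Omit probes that would read nothing. Every action then reads a new record, so there are at most $n$ actions. The expected number of phases is $O(1+\log(\max_zh_\epsilon(z)/B_0))$, which is polynomial in the input length. Scouting takes expected polynomial time for any number of queries. When $G=0$, the analysis accepts any counterexample, which gives the last statement of the theorem. ∎

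## E Lower Bounds and Separations

### E.1 Proof of Proposition 2

Let $k=(M-2)L$, $s=\lfloor\log_2(k/(3\ln k))\rfloor$ and $\epsilon=\frac12-\frac1{2L}$. All unknown candidates are free, with probability $1/2$ and unit cost. There are $M-2$ *ordinary* models and two *reference* models.

Take $L$ top-1 queries of weight $1/(2L)$. Each pair of an ordinary model and one of these queries has a private *block* of $s$ zero-gain candidates. The model ranks its block first, followed by a known member of gain one. The reference models rank a known zero-gain member first.

A last query has weight $1/2$ and cutoff $K=4Lk$. Each reference model ranks its own $K$ unknown candidates of gain $1/K$ first, followed by $K$ known zero-gain members. The ordinary models rank those known members first. Thus $W=1$, $\Lambda=4L$, and all values lie in $[0,1/2]$.

A block without members certifies its model at $\epsilon$, at price $s$. All $k$ blocks contain members with probability $(1-2^{-s})^k\le k^{-3}$. The complete state has price $O(k^2)$. Hence $H_\epsilon=O(\log k)$.

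Suppose at most $k$ records have been read and no block has been verified to have no members. Fix any model $a$ and a reference model $b\ne a$. Complete the state so as to minimize $Q_a$ and maximize $Q_b$. These values depend on disjoint candidates, so

$$Q_b-Q_a\ge\frac12-\frac k{2K}=\frac12-\frac1{8L}>\epsilon+\gamma.$$

No model is then certified. When a policy first touches a block, that block has no members with conditional probability $2^{-s}$. So the policy stops within $2^{s-1}$ reads with probability at most $1/2$. This gives $\mathrm{OPT}_{\epsilon+\gamma}\ge2^{s-2}=\Omega(k/\log k)$, and $k=\Theta(M/\gamma)$. ∎

### E.2 Frontier policies

Use one top-1 query and unit costs. A group of $2m$ candidates has one member. Half of the group is ineligible, and the other half heads both orders in the same sequence. Next, model $A$ ranks a free candidate $j$ of gain one, followed by a known member of gain zero. Model $B$ instead ranks a known member of gain $1/2$ next.

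Reading $j$ certifies $A$ at zero regret if $j$ is a member, and certifies $B$ otherwise. Thus $\mathrm{OPT}_0=1$. With probability $1/2$, the group's member is ineligible. At any tolerance below $1/2$, a frontier policy must then read all $m$ shared candidates before it can reach $j$. Its expected cost is at least $m/2=\Omega(n)$. ∎

### E.3 Unrestricted queries

Feige (1998) proves that, for every $\delta>0$, it is NP-hard to distinguish set systems in which some $c$ sets cover all elements from those in which every $c$ sets cover at most a fraction $1-1/e+\delta$. Choose $\delta$ so that this fraction is below $2/3$.

Form one group from the sets and $c$ additional empty sets, with count $c$. Give the elements equally weighted top-1 queries of total weight $1/2$. In each, $A$ ranks the covering sets first, with gain one, followed by a known zero-gain member. Model $B$ ranks that known member first. In one more top-1 query of weight $1/2$, $B$ ranks a free candidate $j$ of gain one before the known member, and $A$ ranks the known member first. Then

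$$Q_A-Q_B=\tfrac12\big(\text{covered fraction}-\mathbf 1\{j\in z\}\big).$$

Before any read, $A$ has worst-case regret $1/2$, and $B$ has worst-case regret equal to half the maximum coverage. Take $\epsilon=1/3$ and $\gamma=1/10$. In the low-coverage case, $\mathrm{OPT}_\epsilon=0$, so a policy with a finite approximation factor reads nothing. In the full-coverage case, both regrets exceed $\epsilon+\gamma$, so it must read a record. Its first action decides the NP-hard problem. ∎

In all three constructions, each free candidate may be taken to have probability $1/2$ and replaced by a two-candidate group with count one and an ineligible partner. The lower bounds therefore also hold in the pure count model.
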